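# The Price of Adapting to the Norm in Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider model selection in the $K$ armed mixture bandit, where arm $i$ has mean reward $\mu_i+\langle\alpha_{i,t},\theta^*\rangle$, the contexts are i.i.d., and the problem complexity is the unknown norm $B=\|\theta^*\|$. The norm is arbitrary, the dimension may be infinite, and no eigenvalue condition is imposed. We ask whether one algorithm can have the $\widetilde O(\sqrt T)$ regret of a simple bandit when $\theta^*=0$, and also match an oracle that knows $B$, for every $B$. The answer is governed by the *Rademacher type* $p\in[1,2]$ of the norm. If $p=2$, adaptation is free up to logarithmic factors. For the norms with the usual oracle rate $B^{1/2}T^{3/4}$, the best adaptive rate is $B^{2p/(5p-2)}T^{(7p-2)/(10p-4)}$. The exponent of $T$ therefore rises from $3/4$ in Hilbert space to $5/6$ for the $\ell_1$ and nuclear norms. This settles the question for the $\ell_s$, $L_s$ and Schatten norms. When unlabeled contexts are available, we determine the whole Pareto frontier. The upper bound rests on a new goodness-of-fit test, obtained from a hybrid argument. The algorithm is not computationally efficient.

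## 1 Introduction

Ghosh, Sankararaman and Ramchandran [GSR21] proposed the norm of the parameter as a measure of complexity for linear bandits. Each bound on $\|\theta^*\|$ defines a hypothesis class, and the smallest class, $\theta^*=0$, is the ordinary multi-armed bandit. The goal is regret that scales with the smallest class containing the instance. For the Euclidean norm on $\mathbb R^d$ and well-conditioned contexts, they give the bound $\widetilde O((1+\|\theta^*\|_2)(\sqrt K+\sqrt d)\sqrt T)$.

This bound pays for the dimension even when $\theta^*=0$. In supervised learning, the purpose of a norm is to replace the dimension, and adapting to an unknown norm costs almost nothing. For bandits, dimension-free bounds are known when a bound on the norm is supplied [ABL03, FR20]. We determine what happens when it is not.

Two properties of the norm matter. The growth of random signed sums of *contexts*, described by an exponent $r\ge2$, determines the regret of the oracle. The growth of random signed sums of *parameters*, described by the type $p$, does not affect that regret. We show that it governs the price of adaptation.

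### 1.1 Our Contributions

**1. A Dimension-Free Adaptive Algorithm.** Define $\kappa$ and $\mathcal R_Q$ by

$$\frac1\kappa=\frac2r+\frac12-\frac1p,\qquad \mathcal R_Q(B)=Q+T\Big(\frac{B^r}{T}\Big)^{\frac1{r+2}}+T\Big(\frac{B^\kappa}{Q}\Big)^{\frac1{\kappa+1}}. \tag{1}$$

Here $Q\ge\sqrt T$ is the regret we accept when $\theta^*=0$. The second term is the oracle rate, and the third is the price of adaptation. We give an algorithm with regret $\widetilde O(K\,\mathcal R_Q(\|\theta^*\|))$ (Theorem 1). For $Q=\sqrt T$ it needs no information about the instance or the horizon (Corollary 1).

**2. A Matching Lower Bound.** For fixed $K$, the bound is optimal whenever $r=2$ or $p=2$ (Theorem 2, Corollaries 2 and 3). The table gives the optimal rates for $Q=\sqrt T$. It omits logarithmic factors, an additive $\sqrt T$, and the cap at $T$.

| Norm of $\theta^*$ | $B$ known | $B$ unknown |
|---|---|---|
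| Hilbert space or RKHS | $B^{1/2}T^{3/4}$ | the same |
| $\ell_s$, $L_s$, Schatten $S_s$, with $2<s<\infty$ | $B^{\frac s{s+2}}T^{\frac{s+1}{s+2}}$ | the same |
| $\ell_s$, $L_s$, Schatten $S_s$, with $1<s<2$ | $B^{1/2}T^{3/4}$ | $B^{\frac{2s}{5s-2}}T^{\frac{7s-2}{10s-4}}$ |
| $\ell_1^d$ or $d\times d$ nuclear norm, $T^2\le d\le \mathrm{poly}(T)$ | $B^{1/2}T^{3/4}$ | $B^{2/3}T^{5/6}$ |

**3. A Test for General Norms.** Learning a function of norm $b$ to accuracy $\delta$ takes about $(b/\delta)^r/\delta^2$ rewards. We show that about $(b/\delta)^\kappa/\delta^2$ rewards suffice to *check* a proposed function (Lemma 2). The test uses no coordinates and does not know the noise distribution.

**Motivating Example:** Consider the news platform of [GSR21], with stories represented by very long feature vectors. Some readers care only about the outlet, and exploring topics on them is wasted. If interests are measured by a kernel norm, the platform can serve these readers at the simple bandit rate and still serve all others at the oracle rate. If interests are measured by the $\ell_1$ norm, it cannot. The two norms have the same oracle rate, so the difference appears only when the platform must adapt.

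## 2 Related Work

The papers closest to ours are [GSR21] and [FKL19]. Norm adaptation in finite dimension is also studied in [PDGB20, GSJ22], and [CMB20] selects between $\theta^*=0$ and a linear model. The bounds for the linear model in these works are polynomial in the dimension. With a known norm, the $T^{3/4}$ rate and its lower bound are due to [ABL03], and [FR20] extends the upper bound beyond the Euclidean case.

Foster, Krishnamurthy and Luo [FKL19] select among nested dimensions. They use the fact that a residual can be estimated faster than it can be learned [KV18], and we follow this idea. Their bounds depend on a minimum eigenvalue and grow at least as $T^{2/3}$ in the simplest class. Black-box methods [ALNS17, PDGB20] see a class only through its regret bound, so they do not distinguish the first row of our table from the last.

Lower bounds for model selection are known for general policy classes [MZ21], for linear bandits with many arms [ZN22], and for unknown smoothness [LC18, Had19]. Ours uses two arms and linear rewards. Its sparse prior is classical in signal detection [Bar02, ITV10]. The additional difficulty here is that the learner chooses which contexts to label.

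Several other ingredients are borrowed. The sampling rule and its inductive analysis come from [ABL03, FR20, SX22]. Returning to an earlier policy when rewards drop appears in [KHA21]. Our regression step is a progressive mixture [YB99]. Certifying an estimate by testing its residual is the principle behind adaptive confidence balls [RV06]. The hybrid argument comes from cryptography [GM84]. To our knowledge, its use for goodness-of-fit testing and the role of type in bandit model selection are new.

## 3 Norm as a Measure of Complexity - Upper Bound

### 3.1 Problem Formulation

Let $(E,\|\cdot\|)$ be a separable real Banach space with dual $(E^*,\|\cdot\|_*)$, and let $K,T\ge2$. In round $t$ the learner sees a context $X_t=(\alpha_{1,t},\dots,\alpha_{K,t})$ with $\|\alpha_{i,t}\|_*\le1$. The contexts are i.i.d. from an unknown law $\mathcal D$. The learner picks $A_t\in[K]$ and receives

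$$Y_t=f^*(X_t,A_t)+\eta_t,\qquad f^*(X_t,i)=\mu_i+\langle\alpha_{i,t},\theta^*\rangle .$$

We assume $|\mu_i|\le1$, and $|f^*|\le1$ almost surely. Given the past, the law of $\eta_t$ depends only on $(X_t,A_t)$, and it is centered and $1$-sub-Gaussian. The regret is

$$\mathbb E\sum_{t=1}^T\Big[\max_i f^*(X_t,i)-f^*(X_t,A_t)\Big].$$

We write $R_T(B)$ for its supremum over all instances with $\|\theta^*\|\le B$. An *unlabeled context* is an extra independent draw from $\mathcal D$ on which no arm is played.

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. We describe the norm by numbers $1\le p\le2\le r<\infty$ and $\tau\ge1$ such that

$$\mathbb E\Big\|\sum_{j=1}^k\sigma_j\theta_j\Big\|\le\tau k^{1/p},\qquad \mathbb E\Big\|\sum_{j=1}^k\sigma_j\alpha_j\Big\|_*\le\tau k^{1-1/r} \tag{2}$$

for all $k$ and all $\theta_j,\alpha_j$ in the respective unit balls. These inequalities hold when $E$ has type $p$ and $E^*$ has type $r/(r-1)$. They are properties of the norm, so the learner knows them.

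For $\ell_s$, $L_s$ and $S_s$ with $1<s<\infty$, we can take $p=\min(s,2)$ and $r=\max(s,2)$ [LT91, TJ74]. For $\ell_1^d$ and the nuclear norm, we can take $p=1$, $r=2$ and $\tau=O(\sqrt{\log d})$.

We assume that $1/\kappa$ in (1) is positive, which is automatic if $p=2$ or $r=2$. Throughout, $L=\lceil\log_2(KT)\rceil$, and $C,c,C_0,C_1,\dots$ are positive constants depending only on $p$ and $r$.

### 3.2 Certified Adaptive Linear Bandit (`CALB`) Algorithm

The algorithm runs in phases $m=0,1,\dots$ with target accuracy $\epsilon_m=2^{-m}$. In phase $m$ it holds an estimate $f_m$, with estimated gaps $\widehat\Delta_m(X,i)=\max_{i'}f_m(X,i')-f_m(X,i)$. It fixes one greedy arm for each context, and plays every other arm with probability

$$\pi_m(i\mid X)=\frac1{K\big(1+\widehat\Delta_m(X,i)/\epsilon_m\big)}. \tag{3}$$

The greedy arm receives the remaining probability. The phase ends when a new estimate passes a test. The subroutines `Fit` and `Test` are described in Appendix A. Each call uses fresh rounds and previously unused unlabeled contexts.

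> **Algorithm 1: `CALB`**
>
> **Input:** horizon $T$, budget $Q\in[\sqrt T,T]$, and $\lfloor Q^2\rfloor$ unlabeled contexts.
>
> Set $q=Q/(C_2KL^3)$ and $f_0=0$. For phases $m=0,1,\dots$:
>
> 1. Set $\delta_m=\epsilon_m/(8\sqrt K)$ and $k_m=\lceil q\epsilon_m\rceil$. Use $\pi_m$ in every round of the phase.
> 2. If $q\epsilon_m<1$, remain in this phase and make no calls.
> 3. Otherwise, for $j=0,1,\dots$, repeat the following $3L$ times. Compute $f=\texttt{Fit}(j,\delta_m)$. If $\texttt{Test}(f,k_m,\delta_m)$ accepts, set $f_{m+1}=f$ and end the phase.
>
> **Safeguard, checked after every round.** Let $\bar Y_m$ be the average of the $n_m$ rewards received so far in phase $m$, and let $w(n)=4\sqrt{L/n}$. If
> $$\bar Y_m+w(n_m)+4\epsilon_m<\max_{m'<m}\big[\bar Y_{m'}-w(n_{m'})\big],$$
> then play the maximizing $\pi_{m'}$ in all remaining rounds.

The choice of $k_m$ spends about the same regret on testing in every phase. Later tests therefore protect only against smaller norms. Once $\|\theta^*\|$ is no longer covered, a test may accept a wrong estimate. The safeguard then preserves the accuracy already reached.

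### 3.3 Construction of the Test

Fix a policy, let $\nu$ be the resulting law of a context-arm pair, and let $\|\cdot\|_\nu$ be the $L^2(\nu)$ norm. In the next two lemmas, $1/T\le\delta\le1$.

**Lemma 1.** *$\texttt{Fit}(j,\delta)$ uses $\lceil C_1L(K+2^{jr})/\delta^2\rceil$ rounds and returns a function $f$ with values in $[-1,1]$. If $2^j\le T$ and $\|\theta^*\|\le2^j\delta/\tau$, then $\|f-f^*\|_\nu\le\delta/256$ with probability at least $1/2$.*

**Lemma 2.** *Let $f$ be any function with values in $[-1,1]$, and let $1\le k\le T$. $\texttt{Test}(f,k,\delta)$ uses at most $CL^3(k+K)/\delta^2$ rounds and $CL^3(k^2+K)/\delta^2$ unlabeled contexts. With probability at least $1-(KT)^{-3}$:*

*(a) it accepts if $\|f-f^*\|_\nu\le\delta/256$;*

*(b) it rejects if $\|f-f^*\|_\nu\ge\delta$ and $\|\theta^*\|\le\delta k^{1/\kappa}/\tau^2$.*

The idea behind Lemma 2 is as follows. A random signed sum of $k$ residuals is $\sqrt k$ times larger than one residual in $L^2$, while its norm is only $k^{1/p}$ times larger. Such a sum can be detected by scanning a net. If we build the sum one term at a time, some term must move the scan statistic by a $1/k$ fraction of the total. We can therefore detect one real residual by adding $k-1$ artificial ones to the data.

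The next lemma makes this precise. For $h\in\mathbb R^N$, let $|h|$ be the Euclidean norm and let $\|h\|_N=|h|/\sqrt N$.

**Lemma 3.** *Let $N\ge3$, $1\le k\le N$, $u>0$ and $\rho=(160k\log N)^{-1/2}$. Let*

$$\mathcal H_0=\{h\in[-1,1]^N:\|h\|_N\le u/64\},\qquad \mathcal H_1\subseteq\{h\in[-1,1]^N:\|h\|_N\ge u\}.$$

*Suppose a finite set $\mathcal N\subset\mathbb R^N$ satisfies*

$$\mathbb P\Big[\min_{v\in\mathcal N}\Big\|\sum_{j=1}^k\sigma_jh_j-v\Big\|_N\le\frac{u\sqrt k}8\Big]\ge\frac{15}{16}\quad\text{for all }h_1,\dots,h_k\in\mathcal H_1, \tag{4}$$

*and that $Nu^2\ge C_0(k^2+\log|\mathcal N|)\log N$. Then there is a test with the following property. Let $Z$ be any random vector with independent coordinates of variance at most $3/4$, and with mean $\rho h$ for some $h\in\mathcal H_0\cup\mathcal H_1$. Given $Z$, the test decides which set contains $h$ with error probability at most $1/25$.*

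Only two moments of $Z$ enter the lemma. This is what allows most of the $N$ coordinates to be unlabeled.

### 3.4 Regret Guarantee of Algorithm 1

**Theorem 1.** *Suppose (2) holds and $\sqrt T\le Q\le T$. Then Algorithm 1 satisfies, simultaneously for all $B\ge0$,*

$$R_T(B)\le CK\tau^2L^7\,\mathcal R_Q(B).$$

When $Q=\sqrt T$, past contexts can serve as the unlabeled ones.

**Corollary 1.** *Suppose (2) holds. There is an algorithm that uses no unlabeled contexts, knows none of $\|\theta^*\|$, $\mathcal D$ and $T$, and satisfies, for all $B$ and $T$,*

$$R_T(B)\le CK\tau^2L^7\Big[\sqrt T+T\Big(\frac{B^{2\kappa}}T\Big)^{\frac1{2\kappa+2}}\Big].$$

**Remark 1.** This is the oracle rate with $r$ replaced by $2\kappa$. We always have $2\kappa\ge r$, with equality exactly when $p=2$.

**Remark 2.** In Hilbert space the bound is $\widetilde O(K\sqrt T+K\|\theta^*\|^{1/2}T^{3/4})$. In particular, the regret at $\theta^*=0$ depends neither on the dimension nor on the context covariance.

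## 4 Norm as a Measure of Complexity - Lower Bound

### 4.1 Problem Setup

Let $s'$ be the exponent conjugate to $s$. We say that $E$ *realizes* $\ell_s^d$ if there are maps $x\mapsto\tilde x\in E^*$ and $\theta\mapsto\tilde\theta\in E$ on $\mathbb R^d$, not necessarily linear, such that

$$\|\tilde x\|_*\le\|x\|_{s'},\qquad\|\tilde\theta\|\le2\|\theta\|_s,\qquad\langle\tilde x,\tilde\theta\rangle=\langle x,\theta\rangle .$$

By the Hahn–Banach theorem, this holds if $E$ has a subspace $3/2$-isomorphic to $\ell_s^d$. By Helly's lemma, it also holds if $E^*$ has a subspace $3/2$-isomorphic to $\ell_{s'}^d$.

In this section, algorithms may know $T$ and may use $T^2$ unlabeled contexts.

### 4.2 Main Result

**Theorem 2.** *Let $T$ exceed a constant. The following hold for every algorithm and every $B>0$.*

*(i) If $E$ realizes $\ell_r^T$, then*
$$\sqrt T+R_T(B)\ge cT\min\big\{1,(B^r/T)^{1/(r+2)}\big\}.$$

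*(ii) Suppose $E$ realizes $\ell_p^{T^2}$, and let $\kappa=2p/(3p-2)$. If $R_T(0)\le Q$ and $Q\ge\sqrt T$, then*
$$Q+R_T(B)\ge\frac{cT}{\sqrt{\log T}}\min\big\{1,(B^\kappa/Q)^{1/(\kappa+1)}\big\}.$$

Part (i) is a standard argument, included for completeness. The exponent in part (ii) is the one in (1) with $r=2$.

**Corollary 2.** *Suppose (2) holds, $E$ realizes $\ell_r^T$, and one of the following is true: $p=2$; or $r=2$ and $E$ realizes $\ell_p^{T^2}$. For any algorithm, put $Q=\max\{R_T(0),\sqrt T\}$. Then, for $T$ exceeding a constant and all $B$,*

$$R_T(B)\ge\frac c{\sqrt{\log T}}\min\{T,\mathcal R_Q(B)\}.$$

Thus the curves $\min\{T,\mathcal R_Q\}$ form the Pareto frontier, up to logarithms, for fixed $K$ and $\tau$. The corollary covers every row of the table. Each space there contains the corresponding $\ell_s^{T^2}$, and contains $\ell_2^T$ by Dvoretzky's theorem or, in the last row, its quantitative form [FLM77].

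The exponents can also be stated for general spaces. Let $p_E$ be the supremum of the types of $E$, and let $r_E$ be the exponent conjugate to $p_{E^*}$. Let $\beta_{\rm oracle}$ be the infimum of all $\beta$ for which some algorithm has $R_T(1)=O(T^\beta)$. Let $\beta_{\rm adapt}$ be the same infimum over algorithms that also have $R_T(0)\le T^{1/2+o(1)}$.

**Corollary 3.** *Let $E$ be infinite dimensional with $r_E<\infty$, and fix $K$.*

*(a) If $p_E=2$, then $\beta_{\rm adapt}=\beta_{\rm oracle}=\dfrac{r_E+1}{r_E+2}$.*

*(b) If $r_E=2$, then $\beta_{\rm oracle}=\dfrac34$ and $\beta_{\rm adapt}=\dfrac{7p_E-2}{10p_E-4}$.*

*In both cases, $\beta_{\rm adapt}$ is unchanged if unlabeled contexts are forbidden.*

**Discussion -** Among the spaces in (b), adaptation is free in the exponent exactly when $p_E=2$. These are the spaces whose two indices equal those of Hilbert space.

The trade-off can also be read in reverse. Let $E=\ell_p$ with $p\le2$. By Theorem 2, an algorithm with $R_T(1)=\widetilde O(T^{3/4})$ has $R_T(0)=\widetilde\Omega(T^{(1+\kappa)/4})$. For $p=1$ this is $T^{3/4}$. In the worst case, a minimax optimal algorithm for the $\ell_1$ ball therefore gains only logarithmic factors when the contexts are irrelevant.

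## 5 Conclusion

We determined the cost of not knowing the norm in dimension-free mixture bandits, for all norms with $p_E=2$ or $r_E=2$. Four questions remain open:

- Our upper and lower bounds need not match when $p_E<2<r_E$.
- The dependence on $K$ and the logarithmic factors are not optimized.
- For $Q$ much larger than $\sqrt T$, our algorithm needs unlabeled contexts, and we do not know whether this is necessary.
- The test is defined through a minimax problem, and we have no efficient implementation.

# Appendix

## A Detailed Description of `Fit` and `Test`

Write $z=(X,i)$ for a context-arm pair. Let $\mathcal F(a,b)$ be the class of functions $z\mapsto\mu_i+\langle\alpha_i,\theta\rangle$ with $\max_i|\mu_i|\le a$ and $\|\theta\|\le b$. Given points $z_1,\dots,z_N$, we identify a function with its vector of values. The nets and tests below depend on a sample only through compact subsets of a Euclidean space, and we take measurable selections of them.

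**Lemma 4.** *For any $z_1,\dots,z_N$ and $\gamma>0$, the class $\mathcal F(a,b)$ has a $\gamma$-net in $\|\cdot\|_N$ of log-cardinality at most*

$$K\log(1+2a/\gamma)+C(\tau b/\gamma)^r\log(2+b/\gamma).$$

*Proof.* A grid approximates the biases within $\gamma/2$, which gives the first term.

For the linear part we use [MV03, Theorem 1]. It states that, for $0<t<1$, a class bounded by $1$ has a $t$-net of size at most $(2/t)^{C\,\mathrm{fat}(ct)}$ in $L^2$ of any probability measure. Here $\mathrm{fat}(t)$ is the largest number of points that the class shatters with margin $t$.

Suppose the unit ball of $E$ shatters $\alpha_1,\dots,\alpha_n$ with margin $t$. Averaging over sign patterns, as in [MS04], gives $nt\le\mathbb E\|\sum_j\sigma_j\alpha_j\|_*\le\tau n^{1-1/r}$. Hence $\mathrm{fat}(t)\le(\tau/t)^r$. Apply the theorem with $t=\gamma/(2b)$. If $t\ge1$, the zero function suffices. ∎

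**$\texttt{Fit}(j,\delta)$.** Let $\gamma=\delta/1024$ and let $n$ be as in Lemma 1. Play $n$ rounds to obtain $(z_l,Y_l)_{l\le n}$.

For each sequence of $n$ points, fix a $\gamma$-net of $\mathcal F(1,2^j\delta/\tau)$ from Lemma 4, and clip its entries to $[-1,1]$. Call the result $\mathcal N$, and define

$$\hat y_l(z_1,\dots,z_n)=\sum_{v\in\mathcal N}w_l(v)\,v_l,\qquad w_l(v)\propto\exp\Big(-\frac14\sum_{l'<l}(Y_{l'}-v_{l'})^2\Big),$$

where the weights sum to one. Return

$$f(z)=\frac1n\sum_{l=1}^n\hat y_l(z_1,\dots,z_{l-1},z,z_{l+1},\dots,z_n).$$

**$\texttt{Test}(f,k,\delta)$.** Set

$$b=\frac{\delta k^{1/\kappa}}{\tau^2},\qquad u=\frac\delta4,\qquad N=\Big\lceil \frac{C_3L^2(K+k^2)}{\delta^2}\Big\rceil,\qquad\rho=(160k\log N)^{-1/2}.$$

Return the majority vote of $\lceil C_4L\rceil$ independent runs of the following procedure.

1. Draw independent $\xi_1,\dots,\xi_N\sim\mathrm{Bernoulli}(3\rho^2)$. If their sum exceeds $N/k$, reject.
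2. For each $l$ with $\xi_l=1$, play a round to obtain $(z_l,Y_l)$, and set $Z_l=(Y_l-f(z_l))/(6\rho)$.
3. For each $l$ with $\xi_l=0$, form $z_l$ from an unlabeled context and an arm drawn from the policy, and set $Z_l=0$.
4. Let $\mathcal H_1$ consist of the vectors $h=(g-f)/2$, with $g\in\mathcal F(1,b)$, that lie in $[-1,1]^N$ and have $\|h\|_N\ge u$. Accept if the test of Lemma 3, applied to $Z$, answers $\mathcal H_0$.

The constants $C_1,C_3,C_4$ are chosen large, and then $C_2$ is chosen large.

## B Proofs of the Upper Bound

### B.1 Proof of Theorem 1

We assume Lemmas 1 and 2 here and prove them afterwards.

For a randomized policy $\pi$, let $V(\pi)$ be its expected reward. Let $V^*=\max_\pi V(\pi)$ and $\mathrm{Reg}(\pi)=V^*-V(\pi)$. Define $V_m$ and $\mathrm{Reg}_m$ in the same way, with $f_m$ in place of $f^*$. Let $\nu_m$ be the law of a context-arm pair under $\pi_m$. Call phase $m$ *accurate* if

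$$|\mathrm{Reg}_m(\pi)-\mathrm{Reg}(\pi)|\le\tfrac12\mathrm{Reg}(\pi)+\epsilon_m\quad\text{for all }\pi. \tag{5}$$

**Lemma 5.** *Phase $0$ is accurate. If phase $m$ is accurate, then $\mathrm{Reg}(\pi_m)\le4\epsilon_m$. If in addition $\|f_{m+1}-f^*\|_{\nu_m}\le\delta_m$, then phase $m+1$ is accurate.*

*Proof.* The first claim holds because $\mathrm{Reg}_0=0$ and $\mathrm{Reg}\le2$. By (3), $\mathrm{Reg}_m(\pi_m)\le\epsilon_m$, so (5) gives the second claim.

Every arm, including the greedy one, satisfies $1/\pi_m(i\mid X)\le K(1+\widehat\Delta_m(X,i)/\epsilon_m)$. By Cauchy–Schwarz, then $\sqrt{1+x}\le1+x/2$, and then (5),

$$|V_{m+1}(\pi)-V(\pi)|\le\delta_m\sqrt{K\big(1+\mathrm{Reg}_m(\pi)/\epsilon_m\big)}\le\tfrac3{16}\epsilon_m+\tfrac3{32}\mathrm{Reg}(\pi). \tag{6}$$

Let $\hat\pi$ be greedy for $f_{m+1}$. Applying (6) to $\hat\pi$ and to an optimal policy gives $\mathrm{Reg}(\hat\pi)\le\frac38\epsilon_m+\frac3{32}\mathrm{Reg}(\hat\pi)$. Thus $\mathrm{Reg}(\hat\pi)\le\epsilon_m/2$. The same two applications now give $|\max_\pi V_{m+1}(\pi)-V^*|\le\epsilon_m/4$. Adding this to (6) proves (5) for phase $m+1$. ∎

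**Resources.** There are $O(L)$ phases. A call $\texttt{Fit}(j,\cdot)$ takes at least $4^j$ rounds, so each phase makes $O(L^2)$ calls before time $T$. Calls occur only when $q\epsilon_m\ge1$. In that case $k_m\le2q\epsilon_m\le T$ and $\delta_m\ge1/T$, so Lemmas 1 and 2 apply.

Each test uses at most $CL^3Kk_m^2/\delta_m^2\le CL^3K^2q^2$ unlabeled contexts. The total is at most $CL^6K^2q^2$, which is at most $Q^2$ when $C_2$ is large.

**The good event.** Fix an instance with $\|\theta^*\|\le B$, and put

$$\bar\epsilon=\max\bigg\{\frac1q,\ \ \sqrt K\Big(\frac{(\tau B)^r}T\Big)^{\frac1{r+2}},\ \ \Big(\frac{(8\sqrt K\tau^2B)^\kappa}q\Big)^{\frac1{\kappa+1}}\bigg\}.$$

Let $m^*$ be the first $m$ with $\epsilon_m<\bar\epsilon$. For $m<m^*$, the third entry gives $B\le\delta_mk_m^{1/\kappa}/\tau^2$. So the norm condition of Lemma 2(b) holds in these phases. Let $j_m$ be the least $j\ge0$ with $2^j\delta_m/\tau\ge B$. Consider three events.

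- Every test completed in a phase $m<m^*$ obeys (a) and (b) of Lemma 2.
- No phase $m<m^*$ completes $3L$ calls of $\texttt{Fit}(j_m,\delta_m)$ that all have error above $\delta_m/256$.
- In every phase and at every time, $|\bar Y_m-V(\pi_m)|\le w(n_m)$.

The first two fail with probability $O(1/T)$, by Lemmas 1 and 2. Given the history at the start of a phase, its rewards are i.i.d. and sub-Gaussian with variance proxy $2$. So each inequality in the third event fails with probability at most $2e^{-4L}$.

All three events therefore hold with probability $1-O(1/T)$. Their complement contributes $O(1)$ to the regret, and we assume them from now on. The policy for each round is chosen before its context is seen, so it suffices to sum $\mathrm{Reg}$ over the policies played.

**Phases $m\le m^*$.** By Lemma 5 and induction, each such phase that is reached is accurate. The safeguard does not fire in these phases, because its left side is at least $V(\pi_m)+4\epsilon_m\ge V^*$ and its right side is at most $V^*$.

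In a phase $m<m^*$, the index $j$ never exceeds $j_m$, and $2^{j_m}\le1+2\tau B/\delta_m$. The length of the phase is thus at most

$$CL^5\,\frac{Kk_m}{\delta_m^2}+CL^3\,\frac{(\tau B/\delta_m)^r}{\delta_m^2}.$$

Each round costs at most $4\epsilon_m$. Since $\epsilon_m\ge\bar\epsilon$, the phase costs at most

$$CL^5K^2q+CL^3\,\frac{K^{1+r/2}(\tau B)^r}{\epsilon_m^{r+1}}\le CL^5K^2q+CL^3\bar\epsilon T.$$

Phase $m^*$ costs at most $4\bar\epsilon T$.

**Later rounds.** If phase $m^*$ ends, it contains a call to `Fit`, so $n_{m^*}\ge L/\epsilon_{m^*}^2$. Hence

$$\bar Y_{m^*}-w(n_{m^*})\ge V(\pi_{m^*})-8\epsilon_{m^*}\ge V^*-12\bar\epsilon .$$

Suppose the safeguard has not fired after $n$ rounds of a later phase $m$. Then $\mathrm{Reg}(\pi_m)\le16\bar\epsilon+2w(n)$. A later phase with $n+1$ rounds therefore costs at most $2+16\bar\epsilon n+8\sqrt{Ln}$. If the safeguard fires, the policy it selects has value at least $V^*-12\bar\epsilon$. All later rounds together cost at most $16\bar\epsilon T+CL\sqrt T$.

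**Total.** The regret is at most $C(L^6K^2q+L^4\bar\epsilon T+L\sqrt T)$. By the definition of $q$ and the inequality $T/Q\le Q$, we have $\bar\epsilon T\le CK\tau^2L^3\mathcal R_Q(B)$ and $L^6K^2q\le KL^3Q$. The theorem follows. ∎

### B.2 Proof of Corollary 1

Play arbitrarily in the first two rounds. For $i\ge1$, run a fresh copy of Algorithm 1 in rounds $2^i+1,\dots,2^{i+1}$, with horizon $2^i$ and $Q=2^{i/2}$. Give it $X_1,\dots,X_{2^i}$ as unlabeled contexts. These are i.i.d., and the copy uses nothing else from earlier rounds, so Theorem 1 applies. The resulting bounds form geometric sums.

Finally, $(B^s/T)^{1/(s+2)}=B(B^2T)^{-1/(s+2)}$ is nondecreasing in $s$ if $B^2T\ge1$, and is at most $T^{-1/2}$ otherwise. Since $2\kappa\ge r$, the oracle term is absorbed by the other two. ∎

### B.3 Proof of Lemma 3

We may assume that $\mathcal H_1$ is nonempty. We may also assume it is compact, since the hypotheses pass to its closure.

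**Step 1: the scan statistic.** Let $\Phi(y)$ be the maximum of $0$ and the numbers $\langle y,v\rangle/|v|$, over nonzero $v\in\mathcal N$. The function $\Phi$ is convex and positively homogeneous, and

$$|y|-2\min_{v\in\mathcal N}|y-v|\le\Phi(y)\le|y|. \tag{7}$$

Let $F$ be the multilinear polynomial that agrees with $\Phi$ on $\{\pm1\}^N$. For $y\in[-1,1]^N$, let $W_y$ have independent $\pm1$ coordinates and mean $y$. Then $F(y)=\mathbb E\Phi(W_y)\in[0,\sqrt N]$.

The vector $W_y-y$ is $1$-sub-Gaussian. Jensen's inequality, subadditivity of $\Phi$, and the sub-Gaussian maximal inequality give

$$\Phi(y)\le F(y)\le|y|+\Gamma,\qquad\Gamma=\sqrt{2\log(|\mathcal N|+1)}. \tag{8}$$

**Step 2: only two moments matter.** Let $Z'$ have independent coordinates, mean $y\in[-\frac12,\frac12]^N$, and coordinate variances at most $3/4$. We claim that

$$\mathbb EF(Z')=F(y),\qquad\mathrm{Var}\,F(Z')\le4. \tag{9}$$

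By multilinearity,

$$F(Z')=\sum_{I\subseteq[N]}\partial_IF(y)\prod_{l\in I}(Z'_l-y_l).$$

The terms are orthogonal. So the mean is $F(y)$, and the variance is $\sum_{I\ne\emptyset}(\partial_IF(y))^2\prod_{l\in I}\mathrm{Var}Z'_l$. The same formula holds for $W_y$, whose coordinate variances are $1-y_l^2\ge3/4$. Hence $\mathrm{Var}\,F(Z')\le\mathrm{Var}\,\Phi(W_y)$.

Write $\Phi(W_y)=\langle W_y,e\rangle$, where $e$ is a maximizing vector and $|e|\le1$. Resampling coordinate $l$ decreases $\Phi$ by at most $2|e_l|$. The one-sided form of the Efron–Stein inequality gives $\mathrm{Var}\,\Phi(W_y)\le4$, which proves (9).

**Step 3: a game.** One player chooses a shift $s\in[-\frac14,\frac14]^N$. The other chooses $(h,h')\in\mathcal H_1\times\mathcal H_0$. The payoff to the first player is

$$G_s(\rho h)-G_s(\rho h'),\qquad\text{where }G_s(y)=\tfrac12\big[F(s+y)+F(s-y)\big].$$

We show that the first player can obtain at least $20$ against any distribution on pairs.

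Draw $(h_j,h_j')_{j\le k}$ i.i.d. from that distribution, together with independent signs $\sigma_j$. Define

$$S=\sum_j\sigma_jh_j,\qquad S'=\sum_j\sigma_jh'_j,\qquad s_j=\rho\sum_{l<j}\sigma_lh_l+\rho\sum_{l>j}\sigma_lh'_l .$$

Let $\bar s_j$ be $s_j$ with its coordinates clipped to $[-\frac14,\frac14]$, and put

$$D_j=F(\bar s_j+\rho\sigma_jh_j)-F(\bar s_j+\rho\sigma_jh_j').$$

The shift $\bar s_j$ is independent of $(h_j,h_j',\sigma_j)$. So $\mathbb ED_j$ is the payoff obtained by playing the law of $\bar s_j$.

Let $\mathcal E$ be the event that some coordinate of some $s_j$ is clipped. By Hoeffding's inequality,

$$\mathbb P(\mathcal E)\le2kNe^{-1/(32k\rho^2)}=2kN^{-4}.$$

Outside $\mathcal E$, the sum $\sum_jD_j$ telescopes to $F(\rho S)-F(\rho S')$. On $\mathcal E$, it is at least $-k\sqrt N$, while $\rho\Phi(S)\le k\sqrt N$. Here we used $\rho\le1/4$, which keeps all arguments of $F$ in the cube. By (8),

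$$\sum_j\mathbb ED_j\ge\rho\,\mathbb E\Phi(S)-\rho\,\mathbb E|S'|-\Gamma-2k\sqrt N\,\mathbb P(\mathcal E). \tag{10}$$

The last term is at most $1$, since $k\le N$ and $N\ge3$. By orthogonality of the signs, $\mathbb E|S'|\le u\sqrt{kN}/64$.

Now condition on $h_1,\dots,h_k$. We have $\mathbb E|S|^2\ge u^2kN$ and $\mathbb E|S|^4\le3(\mathbb E|S|^2)^2$. By the Paley–Zygmund inequality, $|S|\ge u\sqrt{kN}/2$ with probability at least $3/16$. With probability at least $1/8$, the event in (4) also holds, and then (7) gives $\Phi(S)\ge u\sqrt{kN}/4$. Since $\Phi\ge0$, we get $\mathbb E\Phi(S)\ge u\sqrt{kN}/32$.

Substituting into (10), and taking $C_0$ large,

$$\sum_j\mathbb ED_j\ge\frac u{64}\sqrt{\frac N{160\log N}}-\Gamma-1\ge20k .$$

Hence $\mathbb ED_j\ge20$ for some $j$.

**Step 4: the test.** The strategy sets are compact and the payoff is continuous. By the minimax theorem, there is a distribution $\lambda$ on shifts such that $G=\int G_s\,d\lambda(s)$ satisfies

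$$G(\rho h)\ge G(\rho h')+20\qquad\text{for all }h\in\mathcal H_1,\ h'\in\mathcal H_0 .$$

Apply (9) to $s+Z$ and $s-Z$, and average using Minkowski's inequality. This gives $\mathbb EG(Z)=G(\mathbb EZ)$ and $\mathrm{Var}\,G(Z)\le4$.

Answer $\mathcal H_1$ if $G(Z)>10+\max_{h'\in\mathcal H_0}G(\rho h')$, and $\mathcal H_0$ otherwise. By Chebyshev's inequality, the error probability is at most $4/100$. ∎

### B.4 Proof of Lemma 2

Each run uses at most $N/k$ rounds and $N$ unlabeled contexts, which gives the resource bounds. It suffices to show that one run errs with probability at most $0.08$. Hoeffding's inequality then bounds the error of the majority vote.

By Markov's inequality, step 1 rejects with probability at most $3\rho^2k\le1/50$. We analyze the run without this rule and add $1/50$ at the end.

The points $z_l$ are i.i.d. from $\nu$ and independent of the $\xi_l$. Put $h=(f^*-f)/2$, which takes values in $[-1,1]$. Given the points, the $Z_l$ are independent, and

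$$\mathbb EZ_l=\rho h(z_l),\qquad\mathbb EZ_l^2\le3\rho^2\cdot\frac{4+1}{36\rho^2}\le\frac34 .$$

We next verify (4). Let $h_j=(g_j-f)/2\in\mathcal H_1$ for $j\le k$. By (2) and Markov's inequality, with probability at least $15/16$,

$$\sum_j\sigma_jg_j\in\mathcal F(k,b'),\qquad b'=16\tau k^{1/p}b .$$

Take a $\gamma$-net of this class with $\gamma=\delta\sqrt k/16$. Let $\mathcal N$ consist of the vectors $(g-af)/2$, where $g$ is in the net and $a\in\{-k,\dots,k\}$. Since $\gamma/2=u\sqrt k/8$, condition (4) holds. By the definition of $\kappa$,

$$\tau b'/\gamma=256\,k^{1/p-1/2+1/\kappa}=256\,k^{2/r}.$$

Lemma 4 therefore gives $\log|\mathcal N|\le CL(K+k^2)$. Also $\log N\le\log C_3+CL$. So the size condition of Lemma 3 holds when $C_3$ is large.

It remains to pass from $\|h\|_\nu$ to $\|h\|_N$. The variable $\|h\|_N^2$ has mean $\|h\|_\nu^2$ and variance at most $\|h\|_\nu^2/N$. In case (a), $\|h\|_\nu\le u/128$. In case (b), $\|h\|_\nu\ge2u$ and $f^*\in\mathcal F(1,b)$. By Chebyshev's inequality, $h$ lies in $\mathcal H_0$ in case (a) and in $\mathcal H_1$ in case (b), except with probability $C/(Nu^2)\le1/50$.

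The total error probability is at most $1/25+1/50+1/50=0.08$. ∎

### B.5 Proof of Lemma 1

Condition on $z_1,\dots,z_n$. For $v\in\mathcal N$, put $e_l(v)=v_l-f^*(z_l)\in[-2,2]$, and define

$$M_l=\sum_{v\in\mathcal N}\exp\Big(-\frac14\sum_{l'\le l}\big[e_{l'}(v)^2-2\eta_{l'}e_{l'}(v)\big]\Big).$$

The weights $w_l$ are proportional to the terms of $M_{l-1}$. For $|x|\le2$, sub-Gaussianity gives

$$\mathbb E\exp\big(-\tfrac14[x^2-2\eta_lx]\big)\le e^{-x^2/8}\le1-x^2/16.$$

By Jensen's inequality,

$$\mathbb E\log\frac{M_l}{M_{l-1}}\le-\frac1{16}\mathbb E\sum_vw_l(v)e_l(v)^2\le-\frac1{16}\mathbb E\big(\hat y_l-f^*(z_l)\big)^2 .$$

We have $M_0=|\mathcal N|$. Some $v\in\mathcal N$ is within $\gamma$ of $f^*$, because clipping does not increase the distance to $f^*$. Hence $\mathbb E\log M_n\ge-n\gamma^2/4$. Summing over $l$,

$$\frac1n\sum_l\mathbb E\big(\hat y_l-f^*(z_l)\big)^2\le4\gamma^2+\frac{16\log|\mathcal N|}n\le8\gamma^2 .$$

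The last step holds for large $C_1$, since Lemma 4 gives $\log|\mathcal N|\le CL(K+2^{jr})$.

The prediction $\hat y_l$ uses only the labels $Y_1,\dots,Y_{l-1}$. Replacing $z_l$ by an independent draw from $\nu$ therefore does not change its expected error. By convexity, $\mathbb E\|f-f^*\|_\nu^2\le8\gamma^2$. Markov's inequality gives $\|f-f^*\|_\nu\le4\gamma=\delta/256$ with probability at least $1/2$. ∎

## C Proofs of the Lower Bound

We construct the instances in $\mathbb R^d$ and transfer them to $E$ by the maps of Section 4.1, which at most double the norm. All rewards are $\pm1$. Arm 1 has context $0$, and arms $3,\dots,K$ are copies of arm 1. If $P_y$ denotes the law on $\{\pm1\}$ with mean $y$, then

$$\mathrm{KL}(P_y\|P_{y'})\le\chi^2(P_y\|P_{y'})=\frac{(y-y')^2}{1-y'^2}. \tag{11}$$

### C.1 Proof of Theorem 2(i)

Let $\Delta=c\min\{1,(B^r/T)^{1/(r+2)}\}$. If $T\Delta^2<1$, the claim is immediate. Otherwise let $k=\lceil16T\Delta^2\rceil$. For small $c$ we have $k\le T$ and $2\Delta k^{1/r}\le B$.

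Set all biases to zero. Let the context of arm 2 be uniform on $e_1,\dots,e_k$, and draw $\theta$ uniformly from $\{\pm\Delta\}^k$. By (11), two parameters that differ in one sign give laws of the history with divergence at most $(T/k)\cdot16\Delta^2/3\le1/3$.

By Pinsker's inequality, the algorithm picks a suboptimal arm with probability at least $1/4$ in each round. Its average regret is at least $\Delta T/4$. ∎

### C.2 Proof of Theorem 2(ii)

**Parameters.** For a small absolute constant $c_0$, let

$$\Delta=\frac{c_0}{\sqrt{\log T}}\min\big\{1,(B^\kappa/Q)^{1/(\kappa+1)}\big\}.$$

If $\Delta T<600Q$, the claim is immediate. Otherwise put

$$n=\lceil16Q/\Delta\rceil,\qquad k=\lceil5000\,n\Delta^2\log T\rceil,\qquad a=\Delta/\sqrt k .$$

Then $n\le17Q/\Delta\le T/32$. Since $Q\ge\sqrt T$, we also have $n\Delta^2\ge1$, and so $k\le10^5Q\Delta\log T$. Using $1\le\kappa\le2$, for small $c_0$ we obtain

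$$k\le T,\qquad2\Delta k^{1/\kappa}\le B. \tag{12}$$

**Instances.** Let $x$ be uniform on $\{\pm1\}^{k\times k}$. Arm 2 has bias $0$ and context $k^{-2/p'}x$, which has unit $\ell_{p'}$ norm. Arm 1 has bias $\Delta/4$. The null instance has $\theta=0$, and we denote its law by $\mathbb P_0$.

For $\omega\in[k]^k$, let $\theta_\omega=ak^{2/p'}\sum_je_{j,\omega_j}$. Its $\ell_p$ norm is $\Delta k^{3/2-1/p}=\Delta k^{1/\kappa}$, so by (12) its image in $E$ has norm at most $B$. Under $\theta_\omega$, arm 2 has mean

$$h_\omega(x)=a\sum_{j=1}^kx_{j,\omega_j}.$$

To keep the means bounded, instance $\omega$ draws $x$ conditionally on $|h_\omega(x)|\le1/2$. By Hoeffding's inequality, the excluded set has probability at most $2e^{-1/(8\Delta^2)}\le T^{-6}$.

We analyze a surrogate in which $x$ is uniform and arm 2 has mean $\bar h_\omega(x)$, the clipping of $h_\omega(x)$ to $[-\frac12,\frac12]$. The learner sees at most $2T^2$ contexts. So the surrogate can be coupled with instance $\omega$ to agree except with probability $2T^{-4}$. Let $\mathbb P$ be the law of the surrogate with $\omega$ uniform.

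Let $M$ be the number of pulls of arm 2. Under $\mathbb P_0$ each such pull costs $\Delta/4$, so $\mathbb P_0(M<n)\ge3/4$. We will show that $\mathbb P(M<n)\ge0.65$. For this purpose we may assume that the algorithm never pulls arm 2 more than $n$ times.

**The posterior stays spread out.** Let $\mathcal G_t$ contain the history up to round $t$, the unlabeled contexts, and the internal randomness of the algorithm. Define

$$w_t(j,i)=\mathbb P(\omega_j=i\mid\mathcal G_t),\qquad v_t=a^2\sum_{j,i}w_t(j,i)^2 .$$

We claim that every stopping time $\zeta\le T$ satisfies

$$\mathbb Ev_\zeta\le2a^2. \tag{13}$$

Fix $j$, and reveal all coordinates of $\omega$ except $\omega_j$. Let $\Lambda_i$ be the likelihood of the rewards up to time $\zeta$ when $\omega_j=i$. The conditional law of $\omega_j$ is then $\tilde w(i)=\Lambda_i/\sum_{i'}\Lambda_{i'}$. By Jensen's inequality, and then the inequality between arithmetic and harmonic means,

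$$\mathbb E\sum_iw_\zeta(j,i)^2\le\mathbb E\sum_i\tilde w(i)^2=\mathbb E\,\tilde w(\omega_j)\le\frac1{k^2}\sum_i\mathbb E\frac{\Lambda_{\omega_j}}{\Lambda_i}.$$

Changing $\omega_j$ changes $\bar h_\omega$ by at most $2a$. By (11), given $\omega$ and the past, each pull of arm 2 multiplies $\Lambda_{\omega_j}/\Lambda_i$ by a factor of mean at most $1+6a^2$. Other pulls leave the ratio unchanged. There are at most $n$ pulls of arm 2, so optional stopping gives

$$\mathbb E\big[\Lambda_{\omega_j}/\Lambda_i\big]\le e^{6na^2}\le2.$$

Thus $\mathbb E\sum_iw_\zeta(j,i)^2\le2/k$. Summing over $j$ proves (13).

**Selecting contexts gains only a logarithm.** Let $g_t$ and $\bar g_t$ be the conditional means of $h_\omega(x_t)$ and $\bar h_\omega(x_t)$, given $\mathcal G_{t-1}$ and $x_t$. The chain rule and (11) give, for the laws of the history,

$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\mathbb E\sum_t\mathbf 1\{A_t=2\}\,\bar g_t^{\,2}.$$

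Since $h_\omega^2\le\Delta^2k\le T$, we have $g_t^2\le T$ and $\mathbb E(\bar g_t-g_t)^2\le T^{-5}$.

Given $\mathcal G_{t-1}$, the variable $g_t=a\sum_{j,i}w_{t-1}(j,i)(x_t)_{j,i}$ is a sum of independent signs with variance $v_{t-1}$. So $g_t^2\le12v_{t-1}\log T$, except with probability $2T^{-6}$. Therefore

$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le24\log T\cdot\mathbb E\sum_t\mathbf 1\{A_t=2\}\,v_{t-1}+6T^{-4}.$$

The posterior changes only when arm 2 is pulled. Let $\zeta_0=0$, and let $\zeta_l$ be the time of the $l$-th such pull, or $T$ if there is none. The last sum is at most $\sum_{l<n}v_{\zeta_l}$. By (13), for large $T$,

$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le48\,na^2\log T+6T^{-4}\le0.02 .$$

Pinsker's inequality now gives $\mathbb P(M<n)\ge0.65$.

**Regret.** By symmetry and the Paley–Zygmund inequality, $h_\omega(x)\ge\Delta/2$ with probability at least $3/32$. For large $T$, this happens in at least $T/16$ rounds with probability at least $0.9$.

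If also $M<n\le T/32$, then arm 2 is not played in at least $T/32$ of these rounds. Each of them costs at least $\Delta/4$. Both events hold, and the coupling succeeds, with probability at least $1/2$. Hence some instance $\omega$ has regret at least $\Delta T/256$. ∎

### C.3 Proofs of Corollaries 2 and 3

*Corollary 2.* The classical two-armed lower bound gives $R_T(B)\ge R_T(0)\ge c\sqrt T$. Hence $R_T(B)\ge cQ$, which accounts for the first term of $\mathcal R_Q$. Theorem 2(i) accounts for the second. If $r=2$, Theorem 2(ii) accounts for the third. If $p=2$, the third term equals $T(B^r/Q^2)^{1/(r+2)}$, which is at most the second. ∎

*Corollary 3.* The Maurey–Pisier theorem [MP76] states that every infinite-dimensional Banach space $E$ contains, for every $d$, a subspace $3/2$-isomorphic to $\ell_{p_E}^d$. Applying it to $E$ and to $E^*$ shows that $E$ realizes both $\ell_{p_E}^d$ and $\ell_{r_E}^d$ for all $d$. Theorem 2 then gives all the lower bounds, since $\kappa=2p/(3p-2)$ satisfies

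$$1-\frac1{2\kappa+2}=\frac{7p-2}{10p-4}.$$

For the upper bounds, (2) holds with a finite $\tau$ for every $r>r_E$, and for $p=1$ as well as every $1\le p<p_E$. Let $(p,r)\to(p_E,r_E)$. In both (a) and (b), the limit of $1/\kappa$ is positive.

Corollary 1 gives the claimed value of $\beta_{\rm adapt}$ without unlabeled contexts. In (a), it also gives $\beta_{\rm oracle}$. In (b), apply Theorem 1 with $Q=T^{3/4}$. The limiting $\kappa$ is at most $2$, so every term of $\mathcal R_Q(1)$ has limiting exponent at most $3/4$. ∎
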